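\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Optimal Performance Bound in Terms of the $k$-Batch Curvature
for Submodular Maximization over a Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total $k$-batch curvature $\alpha_k$ of a nondecreasing submodular function
is at most its total curvature $\alpha_1$ and can be much smaller. Liu, Zhang,
Chong, and Pezeshki introduced it to analyze the $k$-batch greedy strategy, and
gave the bound $1/(1+\alpha_k)$ for a general matroid and an exponential bound
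for a uniform matroid. We give a randomized strategy that achieves
$1-\alpha_k/e-\varepsilon$ on every matroid of rank $K$, simultaneously for all
$k\le K/2$, in polynomial time that does not depend on $k$. This also strengthens
the bound $1-\alpha_1/e$ of Sviridenko, Vondr\'ak, and Ward. The new bound is
optimal in the value oracle model. A restriction on $k$ is necessary, because the
bound requires exponentially many evaluations when $k/K$ is a constant greater
than $2-e/2\approx0.641$. If $t=K/k\ge3$ and one batch of $k$ elements is
enumerated, the bound rises to $1-(1-1/t)\alpha_k/e-\varepsilon$, which for small
$\varepsilon$ exceeds the exponential bound whenever $\alpha_k>0$. We end with
task-assignment examples, one of which shows that the exponential bound stated
for the $k$-batch greedy strategy can fail when $t=2$.
\end{abstract}

\section{Introduction}

Coverage, assignment, and sensor selection tasks are commonly modeled as
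\begin{equation}\label{eq:problem}
\begin{array}{ll}
\text{maximize} & f(S)\\
\text{subject to} & S\in\mathcal I,
\end{array}
\end{equation}
where $(X,\mathcal I)$ is a matroid of rank $K$ on $n$ elements and $f$ is a
nondecreasing submodular function with $f(\emptyset)=0$. Section~II recalls
these notions.

The problem is NP-hard, but it can be approximated well when $f$ is close to
additive. The \emph{total curvature} $\alpha_1$ measures this closeness by the
largest fraction of its value that one element loses in the presence of all the
others. A single redundant element already forces $\alpha_1=1$. The \emph{total
$k$-batch curvature} $\alpha_k$ measures the same loss for sets of $k$ elements
and is less sensitive. For instance, $f(S)=\min\{|S|,n-1\}$ has $\alpha_k=1/k$
for $k<n$. This paper asks for the best bound in terms of $\alpha_k$ that can be
achieved in polynomial time.

\subsection{Review of Previous Work}

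Nemhauser, Wolsey, and Fisher \cite{NWF,FNW} showed that the greedy strategy
achieves $1/2$ on a general matroid and $1-1/e$ on a uniform matroid. Conforti
and Cornu\'ejols \cite{CC} refined these bounds to $1/(1+\alpha_1)$ and
$(1-e^{-\alpha_1})/\alpha_1$. Using the continuous greedy strategy, Calinescu et
al.\ \cite{CCPV} obtained $1-1/e$, and Vondr\'ak \cite{V} obtained
$(1-e^{-\alpha_1})/\alpha_1$, on every matroid. Sviridenko, Vondr\'ak, and Ward
\cite{SVW} then found the optimal bound in terms of $\alpha_1$, which is
$1-\alpha_1/e$. Soma and Yoshida \cite{SY} extended it, for uniform matroids, to
functions given as the sum of a nondecreasing submodular function and an
M$^\natural$-concave function.

Liu et al.\ \cite{LZCP} defined $\alpha_k$ in their study of the \emph{$k$-batch
greedy strategy}, which repeatedly adds a best feasible set of $k$ elements and
examines up to $\binom nk$ sets at each stage. For an integer $t=K/k$ they gave
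the harmonic bound $1/(1+\alpha_k)$ for a general matroid and the exponential
bound $(1-(1-\alpha_k/t)^t)/\alpha_k$ for a uniform matroid. Their later paper
\cite{LZCP2} treats batch sizes that do not divide $K$ and shows that $\alpha_k$
is nonincreasing in $k$. The recent curvature bounds of Neagu et al.\ \cite{NPA}
concern a different rule, which adds the elements of largest individual gain, and
use different parameters.

Thus the optimal form $1-\alpha/e$ was known for the larger parameter $\alpha_1$,
while the bounds in terms of $\alpha_k$ had a weaker form and came with a search
over all batches.

\subsection{Main Results and Contribution}

Our main result, Theorem~\ref{thm:main}, is a randomized strategy with expected
ratio at least
\[
1-\frac{\alpha_k}{e}-\varepsilon\qquad\text{for all }1\le k\le K/2
\]
on every matroid. It evaluates $f$ on $O(n^3/\varepsilon^2)$ sets and is given
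neither $k$ nor $\alpha_k$. The range of $k$ includes every case of \cite{LZCP}
except $t=1$, where the $k$-batch greedy strategy is exhaustive search.
Theorem~\ref{thm:seed} improves the bound further when a search over one batch is
allowed. Theorem~\ref{thm:hard} shows that $1-\alpha_k/e$ is optimal in
polynomial time and cannot be extended to $k/K>2-e/2$.

Following \cite{SVW}, we subtract a linear function from $f$ and lose the factor
$1-1/e$ only on the remainder. The function subtracted in \cite{SVW} is the
largest one that leaves a nondecreasing remainder, and in the example above it is
zero. We must subtract more, so our remainder need not be nondecreasing. For
general nonnegative submodular functions, the inequality behind the factor
$1-1/e$ then fails (see \cite{CL}). The new step, Theorem~\ref{thm:key}, shows
that the full factor survives if the linear function is adapted to the order of
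the coordinates of the current fractional solution.

The surrounding techniques are known. Exponentially weighted integrals along a
path come from continuous greedy and non-oblivious search \cite{CCPV,FW,Zhang}.
The passage from an inequality with a linear error term to an algorithm uses
online gradient ascent \cite{Z}, as in \cite{Zhang,PA}. The negative results use
the hidden-set method (see \cite{FMV}).

Section~II contains definitions and the earlier bounds. Section~III describes the
strategy and proves the results. Section~IV applies them to task assignment, and
Section~V concludes.

\section{Preliminaries}

We fix notation and record the standard facts used in the proofs. We then state
the bounds with which ours will be compared.

\subsection{Sets and Curvature}

Let $X$ be a set of $n$ elements and $\mathcal I$ a nonempty family of subsets
of $X$ that is closed under taking subsets. The pair $(X,\mathcal I)$ is a
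\emph{matroid} if, whenever $A,B\in\mathcal I$ and $|A|<|B|$, some
$j\in B\setminus A$ has $A\cup\{j\}\in\mathcal I$. The maximal members of
$\mathcal I$ are the \emph{bases}, and their common size $K$ is the \emph{rank}.
The matroid is \emph{uniform} if every set of size $K$ is a base. We write
$\one_T$ for the indicator vector of $T$, put $\one=\one_X$, and let $P$ be the
convex hull of the indicator vectors of the bases.

A function $g:2^X\to\mathbb R$ is \emph{submodular} if
$g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B\subseteq X$. Throughout, $f$ is
nondecreasing and submodular with $f(\emptyset)=0$, and $O$ is an optimal base of
\eqref{eq:problem} with $f(O)>0$. Put
\[
h(T)=f(X)-f(X\setminus T).
\]
Then $h(\emptyset)=0$, $0\le h\le f$, and $-h$ is submodular. The \emph{total
$k$-batch curvature} \cite{LZCP} is
\[
\alpha_k=\max\left\{1-\frac{h(J)}{f(J)}:\ |J|=k,\ f(J)>0\right\}.
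\]
In particular,
\begin{equation}\label{eq:curv}
h(J)\ge(1-\alpha_k)f(J)\qquad\text{whenever }|J|=k.
\end{equation}
Deleting an element that belongs to no feasible set does not change the optimum.
By submodularity it cannot decrease $h$ on the remaining sets, so it cannot
increase $\alpha_k$. We assume that such elements have been deleted. Then
\[
v:=\max_{j\in X}f(\{j\})\le f(O).
\]
Both $f$ and $\mathcal I$ are accessed through oracles. Running times count
oracle calls and operations on real numbers.

\subsection{The Multilinear Extension}

The \emph{multilinear extension} of a submodular function $g$ is
$G(x)=\E\,g(R_x)$ for $x\in[0,1]^X$, where $R_x$ contains each $j$ independently
with probability $x_j$. The extension of $f$ is denoted by $F$. The derivative
\begin{equation}\label{eq:deriv}
\partial_jG(x)=\E\bigl[g(R_x\cup\{j\})-g(R_x\setminus\{j\})\bigr]
\end{equation}
does not depend on $x_j$ and is nonincreasing in every other coordinate. Hence
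$G$ is concave along nonnegative directions, and
\begin{equation}\label{eq:tangent}
G(x')\le G(x)+\ip{\nabla G(x)}{x'-x}\qquad\text{if }x'\ge x\text{ or }x'\le x.
\end{equation}
If the elements are labeled $1,\dots,n$ and $Y_j=\{1,\dots,j\}$, with
$Y_0=\emptyset$, then
\begin{equation}\label{eq:chain}
G(x)\ge g(\emptyset)+\sum_{j=1}^n x_j\bigl(g(Y_j)-g(Y_{j-1})\bigr).
\end{equation}
To see this, move from $0$ to $x$ by raising the coordinates in the order
$1,\dots,n$. While coordinate $j$ is raised, the current point is at most
$\one_{Y_j}$, so the derivative is at least $g(Y_j)-g(Y_{j-1})$.

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The
functions $G(x\vee\one_T)$ and $G(x\wedge\one_T)$ are the multilinear extensions
of the submodular functions $S\mapsto g(S\cup T)$ and $S\mapsto g(S\cap T)$, so
\eqref{eq:chain} applies to them as well.

We use two known algorithmic facts. The Euclidean projection $\Pi_P$ onto $P$ can
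be computed in polynomial time, by the decomposition algorithm for separable
convex minimization over a base polytope \cite{Fuj}. Also, given $y\in P$,
randomized pipage or swap rounding returns a base $S$ with $\E f(S)\ge F(y)$, in
polynomial time and without evaluating $f$ \cite{CCPV,CVZ}.

\subsection{Earlier Bounds in Terms of the Total Curvature}

For an integer $t=K/k$, the harmonic and exponential bounds stated in
\cite[Theorems 3 and 4]{LZCP} are
\begin{equation}\label{eq:old}
\frac1{1+\alpha_k}\qquad\text{and}\qquad
\Phi_t(\alpha_k)=\frac1{\alpha_k}\left(1-\Bigl(1-\frac{\alpha_k}t\Bigr)^t\right).
\end{equation}
For fixed $\alpha$, the value $\Phi_t(\alpha)$ decreases to
$(1-e^{-\alpha})/\alpha$ as $t$ grows. The optimal bound for $k=1$ is as follows.

\begin{Theorem}[{\cite[Theorem 6.1 and its proof]{SVW}}]\label{thm:svw}
For every $\varepsilon>0$, a randomized polynomial-time algorithm finds, with
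high probability, a set $S\in\mathcal I$ such that
\[
f(S)\ge\Bigl(1-\frac1e-\varepsilon\Bigr)f(O)+\frac1e\sum_{j\in O}h(\{j\})
\ge\Bigl(1-\frac{\alpha_1}e-\varepsilon\Bigr)f(O).
\]
\end{Theorem}

Neither \eqref{eq:old} nor Theorem~\ref{thm:svw} is used in our proofs.

\section{Main Results}

We begin by defining the strategy. We then prove the inequality on which it rests
and deduce the performance bounds. The last subsection shows how far these bounds
can be improved.

\subsection{Strategy Formulation}

For $u\in[0,1]$ define
\[
a(u)=1-(1-u)e^u,\qquad b(u)=\frac{e^u-1}2,\qquad
q(u)=\frac{a(u)\,(1-6^{-u})}{u\,b(u)},
\]
with $q(0)=0$. All the numerical facts we need are in the next lemma.

\begin{Lemma}\label{lem:scalar}
For $u\in[0,1]$ the following hold.
\begin{itemize}
\item[(a)] $0\le a(u)e^{s(1-u)}\le1$ for $0\le s\le\ln6$.
\item[(b)] The function $q$ is nondecreasing and takes values in $[0,1]$.
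\item[(c)] $u\,b(u)(1-q(u))\le\min\{a(u)6^{-u},\,1/12\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Expanding in power series gives
\begin{equation}\label{eq:series}
a(u)=\sum_{r\ge2}\frac{r-1}{r!}u^r,\qquad
a(u)-u\,b(u)=\sum_{r\ge3}\frac{r/2-1}{r!}u^r\ge\frac{u^3}{12}+\frac{u^4}{24}.
\end{equation}
Thus $0\le a(u)\le a(1)u^2=u^2$. Part (a) follows from $\ln6<2$ and
$ue^{1-u}\le1$.

For $u>0$, the positive function
\[
\frac{a(u)}{u\,b(u)}=2\left(\frac{e^u}{e^u-1}-\frac1u\right)
\]
has derivative $2\bigl(u^{-2}-(2\sinh(u/2))^{-2}\bigr)\ge0$. So $q$ is a product
of nonnegative nondecreasing functions. Since $q(1)=5/(3(e-1))<1$, part (b)
follows.

The left side of (c) equals $a(u)6^{-u}-(a(u)-u\,b(u))$, which is at most
$a(u)6^{-u}$ by \eqref{eq:series}. For the other bound, Jensen's inequality for
the density $2\theta$ on $[0,1]$ gives
\[
a(u)=\frac{u^2}2\int_0^1 2\theta\,(e^{\theta})^u\,d\theta
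\le\frac{u^2}2\left(\int_0^12\theta e^\theta\,d\theta\right)^u=\frac{u^2}2\,2^u.
\]
Therefore $a(u)6^{-u}\le\frac12u^23^{-u}\le u/(2e\ln3)\le0.168\,u$. The convex
function $u^3/12+u^4/24$ lies above its tangent at $u=2/3$, which is
$\frac{13}{81}u-\frac2{27}$. As $13/81>0.16$, the left side of (c) is at most
$0.008+2/27<1/12$.
\end{proof}

We now attach a direction $w(y)$ to each $y\in[0,1]^X$. Label the elements so
that
\[
y_1\ge y_2\ge\dots\ge y_n,
\]
breaking ties by a fixed rule. Let $Y_j=\{1,\dots,j\}$ and
$p^j=\one-\frac12\one_{Y_j}$ for $0\le j\le n$. Define
\[
\ell_j=\partial_jF(p^j),\qquad g(S)=f(S)-\ip{\ell}{\one_S}.
\]
The function $g$ is submodular with $g(\emptyset)=0$, and its multilinear
extension is $G(x)=F(x)-\ip\ell x$. Put
\[
\beta_j=\partial_jG\bigl(\tfrac12\one_{Y_j}\bigr),\qquad
a_j=a(y_j),\qquad b_j=b(y_j),\qquad q_j=q(y_j).
\]
We use two paths that start at the point $\mathbf a=(a_1,\dots,a_n)$:
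\[
z_j(s)=1-(1-y_j)e^{(1-s)y_j}\quad(0\le s\le1),\qquad
\xi_j(s)=a_je^{s(1-y_j)}\quad(0\le s\le\ln6).
\]
The first increases from $\mathbf a$ to $y$. The second stays in $[0,1]^X$ by
Lemma~\ref{lem:scalar}(a). Finally, let
\begin{align*}
w^1_j&=\int_0^1e^s\,(1-z_j(s))\,\partial_jG(z(s))\,ds,\\
w^2_j&=\int_0^{\ln6}e^{-s}\,\xi_j(s)\,\partial_jG(\xi(s))\,ds,\\
w^3_j&=b_j(1-q_j)\beta_j,
\end{align*}
and
\begin{equation}\label{eq:w}
w(y)=\ell+\frac1e\bigl(w^1+w^2+w^3\bigr).
\end{equation}

To estimate $w(y)$, draw $s$ uniformly in each integral and multiply the
integrand by the length of the interval. Replace each derivative of $F$ by one
sample of the difference in \eqref{eq:deriv}. Such a sample lies in $[0,v]$, so
each sampled derivative of $G$ lies in $[-v,v]$. With $O(n)$ evaluations of $f$
we obtain a random vector $\widehat w(y)$ satisfying
\begin{equation}\label{eq:estimate}
\E\,\widehat w(y)=w(y),\qquad
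|\widehat w_j(y)|\le v+\frac{e+\ln6+1}{e}\,v\le4v.
\end{equation}

Given $\varepsilon\in(0,1)$, the \emph{ordered gradient strategy} proceeds as
follows. (If $v=0$, it returns any base.)

\medskip
Step 1: Set $N=\lceil16n^2/\varepsilon^2\rceil$ and $\eta=1/(4v\sqrt N)$. Let
$y^{(1)}$ be the indicator vector of any base.

Step 2: For $i=1,\dots,N$, draw a fresh estimate $\widehat w(y^{(i)})$ and set
\[
y^{(i+1)}=\Pi_P\bigl(y^{(i)}+\eta\,\widehat w(y^{(i)})\bigr).
\]

Step 3: Choose $i$ uniformly from $\{1,\dots,N\}$, round $y^{(i)}$ to a base $S$,
and return $S$.
\medskip

The strategy runs in polynomial time and evaluates $f$ on $O(n^3/\varepsilon^2)$
sets. The labeling, $\ell$, and $g$ change from one iteration to the next. The
analysis compares all these linear functions with a single quantity,
\[
\Lambda(T)=2\left(f(X)-F\bigl(\one-\tfrac12\one_T\bigr)\right)=2\,\E\,h(R),
\]
where $R$ is a uniformly random subset of $T$.

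\subsection{The Optimal Bound in Terms of the Total Curvature}

In the three propositions below, $y\in[0,1]^X$ is fixed and the notation is that
of the preceding subsection. The first proposition is the only place where the
curvature enters.

\begin{Proposition}\label{prop:curv}
Every $T\subseteq X$ satisfies $\ip\ell{\one_T}\ge\Lambda(T)$. If $|T|\ge2k$,
then
\[
\Lambda(T)\ge(1-\alpha_k)f(T).
\]
\end{Proposition}

\begin{proof}
Move from $\one$ to $\one-\frac12\one_T$ by lowering the coordinates in $T$ in
increasing order of their labels. While coordinate $j$ is lowered, the current
point is at least $p^j$, so $F$ decreases by at most $\ell_j/2$. Summing over
$j\in T$ proves the first claim.

Let $m=|T|$, and let $\bar f(i)$ and $\bar h(i)$ be the averages of $f$ and $h$
over the subsets of $T$ of size $i$. Averaging the submodular inequality over
pairs of such subsets that have $i-1$ common elements gives
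$2\bar f(i)\ge\bar f(i-1)+\bar f(i+1)$ for $0<i<m$. So $\bar f$ is concave, and
\begin{equation}\label{eq:average}
\bar f(i)\ge\frac im\,f(T).
\end{equation}
In the same way $\bar h$ is convex, with $\bar h(0)=0$. Extend $\bar h$ to
$[0,m]$ by linear interpolation. Jensen's inequality, the assumption $k\le m/2$,
\eqref{eq:curv}, and \eqref{eq:average} give, in turn,
\[
\Lambda(T)=2\,\E\,\bar h(|R|)\ge2\bar h(m/2)\ge\frac mk\bar h(k)
\ge(1-\alpha_k)\frac mk\bar f(k)\ge(1-\alpha_k)f(T).\qedhere
\]
\end{proof}

Although $g$ need not be nondecreasing, the choice of $\ell$ leaves it a partial
form of monotonicity.

\begin{Proposition}\label{prop:mono}
The following hold for $x\in[0,1]^X$.
\begin{itemize}
\item[(a)] $G(p^j)=g(X)$ for $0\le j\le n$.
\item[(b)] If $x_i\le1/2$ for all $i<j$, then $\partial_jG(x)\ge0$. In
particular, $\beta_j\ge0$.
\item[(c)] $G(x)\ge\sum_j\min\{x_j,1/2\}\,\beta_j$.
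\end{itemize}
\end{Proposition}

\begin{proof}
By the definition of $\ell$, we have $\partial_jG(p^j)=0$. The points $p^{j-1}$
and $p^j$ differ only in coordinate $j$, and $p^0=\one$. This proves (a). Under
the hypothesis of (b), $x_i\le p^j_i$ for every $i\ne j$, so
$\partial_jG(x)\ge\partial_jG(p^j)=0$.

For (c), let $x'=x\wedge\frac12\one$. First move from $0$ to $x'$ by raising the
coordinates in the order $1,\dots,n$. While coordinate $j$ is raised, the current
point is at most $\frac12\one_{Y_j}$, so the derivative is at least $\beta_j$.
Thus $G(x')\ge\sum_jx'_j\beta_j$. Then move from $x'$ to $x$ in the order
$n,\dots,1$. Part (b) applies at every step, so $G(x)\ge G(x')$.
\end{proof}

The third proposition bounds the decrease of $g$ when $Y_i$ is added to a set.

\begin{Proposition}\label{prop:loss}
Let $T\subseteq X$ and $\gamma_j=g(T\cap Y_j)-g(T\cap Y_{j-1})$. For
$1\le i\le n$,
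\begin{equation}\label{eq:loss}
g(T)-g(T\cup Y_i)\le
\frac12\sum_{j\le i}\Bigl(q_j\gamma_j+(1-q_j)\one_T(j)\beta_j\Bigr).
\end{equation}
\end{Proposition}

\begin{proof}
Let $T'=T\cup(X\setminus Y_i)$. The sets $T'$ and $T\cup Y_i$ have union $X$ and
intersection $T$, so
\begin{equation}\label{eq:top}
g(T)-g(T\cup Y_i)\le g(T')-g(X).
\end{equation}
For $0\le j\le i$ put $\pi^j=\frac12\one_{Y_j}+\one_{T'\setminus Y_j}$. Then
$\pi^i=p^i$, and hence $G(\pi^i)=g(X)$ by Proposition~\ref{prop:mono}(a).

Fix $r\in\{0,\dots,i\}$, and split $T'$ into the disjoint sets $A=T\cap Y_r$ and
$B=T'\setminus Y_r$. We have
\[
G(\pi^r)\ge G\bigl(\tfrac12\one_A+\one_B\bigr)
\ge\tfrac12g(B)+\tfrac12g(T')\ge g(T')-\tfrac12g(A).
\]
The first inequality follows from Proposition~\ref{prop:mono}(b), by raising the
coordinates in $Y_r\setminus A$ from $0$ to $1/2$. The second is concavity in the
direction $\one_A$. The third uses $g(T')\le g(A)+g(B)$.

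For $r<j\le i$, Proposition~\ref{prop:mono}(b) and $\pi^j\ge\frac12\one_{Y_j}$
give $0\le\partial_jG(\pi^j)\le\beta_j$. Therefore
\[
G(\pi^j)-G(\pi^{j-1})=\bigl(\tfrac12-\one_T(j)\bigr)\partial_jG(\pi^j)
\ge-\tfrac12\one_T(j)\beta_j.
\]
Adding these inequalities and using $g(A)=\sum_{j\le r}\gamma_j$, we obtain
\begin{equation}\label{eq:threshold}
g(T')-g(X)\le\frac12\sum_{j\le r}\gamma_j+\frac12\sum_{r<j\le i}\one_T(j)\beta_j.
\end{equation}
By Lemma~\ref{lem:scalar}(b), $1\ge q_1\ge\dots\ge q_i\ge0$. So there is a random
$r\in\{0,\dots,i\}$ with $\Pr(r\ge j)=q_j$ for $1\le j\le i$. Taking the
expectation of \eqref{eq:threshold} and applying \eqref{eq:top} proves
\eqref{eq:loss}.
\end{proof}

We can now prove the central inequality. Integration along $z$ produces the
factor $1-1/e$, a loss caused by the failure of monotonicity, and a boundary term
$G(\mathbf a)$. Integration along $\xi$ shows that the boundary term covers the
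loss.

\begin{Theorem}\label{thm:key}
For every $y\in[0,1]^X$ and every $T\subseteq X$,
\begin{equation}\label{eq:key}
F(y)+\ip{w(y)}{\one_T-y}\ge\Bigl(1-\frac1e\Bigr)f(T)+\frac1e\Lambda(T).
\end{equation}
\end{Theorem}

\begin{proof}
Put $d=\one_T-y$, and let $\gamma_j$ be as in Proposition~\ref{prop:loss}.

\emph{The first path.} Since $z_j'=y_j(1-z_j)$ and $y_j=\one_T(j)-d_j$,
inequality \eqref{eq:tangent} gives
\[
\frac{d}{ds}G(z)\ge G(z\vee\one_T)-G(z)-\sum_jd_j(1-z_j)\partial_jG(z).
\]
Multiplying by $e^s$ and integrating over $[0,1]$ yields
\begin{equation}\label{eq:first}
eG(y)+\ip{w^1}d\ge G(\mathbf a)+\int_0^1e^sG(z(s)\vee\one_T)\,ds.
\end{equation}
Direct integration shows that $\int_0^1e^sz_j(s)\,ds=e^{y_j}-1=2b_j$. Apply
\eqref{eq:chain} to $S\mapsto g(S\cup T)$ and sum by parts, with $b_{n+1}=0$:
\begin{align*}
\int_0^1e^sG(z(s)\vee\one_T)\,ds
&\ge(e-1)g(T)+2\sum_jb_j\bigl(g(T\cup Y_j)-g(T\cup Y_{j-1})\bigr)\\
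&=(e-1)g(T)-2\sum_i(b_i-b_{i+1})\bigl(g(T)-g(T\cup Y_i)\bigr).
\end{align*}
The coefficients $b_i-b_{i+1}$ are nonnegative, and their sum over $i\ge j$ is
$b_j$. Proposition~\ref{prop:loss} and \eqref{eq:first} therefore give
\begin{equation}\label{eq:A}
eG(y)+\ip{w^1}d\ge G(\mathbf a)+(e-1)g(T)-\sum_jb_jq_j\gamma_j-\ip{w^3}{\one_T}.
\end{equation}

\emph{The second path.} Here $\xi_j'=(1-y_j)\xi_j$ and
$1-y_j=1-\one_T(j)+d_j$. By \eqref{eq:tangent},
$\sum_{j\notin T}\xi_j\partial_jG(\xi)\le G(\xi)-G(\xi\wedge\one_T)$. Hence
\[
\frac d{ds}G(\xi)\le G(\xi)-G(\xi\wedge\one_T)+\sum_jd_j\,\xi_j\,\partial_jG(\xi).
\]
Multiplying by $e^{-s}$ and integrating over $[0,\ln6]$ yields
\begin{equation}\label{eq:second}
G(\mathbf a)+\ip{w^2}d\ge
\int_0^{\ln6}e^{-s}G(\xi(s)\wedge\one_T)\,ds+\frac16G(\xi(\ln6)).
\end{equation}
Inequality \eqref{eq:chain}, applied to $S\mapsto g(S\cap T)$, gives
$G(\xi\wedge\one_T)\ge\sum_j\xi_j\gamma_j$. By the definition of $q$,
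\[
\int_0^{\ln6}e^{-s}\xi_j(s)\,ds=a_j\int_0^{\ln6}e^{-sy_j}\,ds=b_jq_j.
\]
So the integral in \eqref{eq:second} is at least $\sum_jb_jq_j\gamma_j$. For the
last term, Proposition~\ref{prop:mono}(c), Lemma~\ref{lem:scalar}(c), and
$\beta_j\ge0$ give
\[
\frac16G(\xi(\ln6))\ge\sum_j\min\Bigl\{a_j6^{-y_j},\frac1{12}\Bigr\}\beta_j
\ge\sum_jy_jb_j(1-q_j)\beta_j=\ip{w^3}y.
\]
Thus
\begin{equation}\label{eq:B}
G(\mathbf a)+\ip{w^2}d\ge\sum_jb_jq_j\gamma_j+\ip{w^3}y.
\end{equation}

\emph{Combining the paths.} Adding \eqref{eq:A} and \eqref{eq:B} gives
\[
eG(y)+\ip{w^1+w^2+w^3}d\ge(e-1)g(T).
\]
Divide by $e$, and substitute $G(y)=F(y)-\ip\ell y$ and
$g(T)=f(T)-\ip\ell{\one_T}$. In view of \eqref{eq:w}, the result is
\[
F(y)+\ip{w(y)}d\ge\Bigl(1-\frac1e\Bigr)f(T)+\frac1e\ip\ell{\one_T}.
\]
The first claim of Proposition~\ref{prop:curv} completes the proof.
\end{proof}

Gradient ascent makes the inner product in \eqref{eq:key} small on average. This
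gives our main performance bound.

\begin{Theorem}\label{thm:main}
Let $f$ be nondecreasing and submodular with $f(\emptyset)=0$, and let
$(X,\mathcal I)$ be any matroid of rank $K$. For every base $T$, the output $S$
of the ordered gradient strategy satisfies
\begin{equation}\label{eq:instance}
\E f(S)\ge\Bigl(1-\frac1e\Bigr)f(T)+\frac1e\Lambda(T)-\varepsilon v.
\end{equation}
Consequently, for every integer $k$ with $1\le k\le K/2$,
\begin{equation}\label{eq:main}
\E f(S)\ge\Bigl(1-\frac{\alpha_k}e-\varepsilon\Bigr)f(O).
\end{equation}
\end{Theorem}

\begin{proof}
Write $\widehat w^{(i)}=\widehat w(y^{(i)})$. Projection onto $P$ does not
increase the distance to $\one_T\in P$. With \eqref{eq:estimate}, this gives
\[
\|y^{(i+1)}-\one_T\|^2\le\|y^{(i)}-\one_T\|^2
-2\eta\ip{\widehat w^{(i)}}{\one_T-y^{(i)}}+16\eta^2nv^2.
\]
Summing over $i$ and using $\|y^{(1)}-\one_T\|^2\le n$, we get
\[
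\frac1N\sum_{i=1}^N\ip{\widehat w^{(i)}}{\one_T-y^{(i)}}
\le\frac n{2\eta N}+8\eta nv^2=\frac{4nv}{\sqrt N}\le\varepsilon v.
\]
Conditionally on $y^{(i)}$, the mean of $\widehat w^{(i)}$ is $w(y^{(i)})$.
Averaging \eqref{eq:key} over the iterates and taking expectations shows that
$\frac1N\sum_i\E F(y^{(i)})$ is at least the right side of \eqref{eq:instance}.
Rounding does not decrease the expected value, so \eqref{eq:instance} holds. To
obtain \eqref{eq:main}, take $T=O$ and use Proposition~\ref{prop:curv} and
$v\le f(O)$.
\end{proof}

\noindent\emph{Remarks}
\begin{itemize}
\item For $0<\alpha<1$ we have
$1-\alpha/e>(1-e^{-\alpha})/\alpha>1/(1+\alpha)$. The first inequality holds
because $\int_0^1e^{-\alpha s}ds$ is strictly convex in $\alpha$ and agrees with
$1-\alpha/e$ at $0$ and $1$. The second is equivalent to $e^\alpha>1+\alpha$.
\item Since $h(R)\ge\sum_{j\in R}h(\{j\})$, we have
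$\Lambda(O)\ge\sum_{j\in O}h(\{j\})$. The bound \eqref{eq:instance} is therefore
at least the first bound of Theorem~\ref{thm:svw} on every instance.
\item The strongest case of \eqref{eq:main} is $k=\lfloor K/2\rfloor$, because
$\alpha_k$ is nonincreasing in $k$ \cite{LZCP2}.
\end{itemize}

For finite $t$, the value $\Phi_t(\alpha_k)$ can exceed $1-\alpha_k/e$, but it
refers to a strategy that examines all batches of size $k$. The next theorem
allows one such search.

\begin{Theorem}\label{thm:seed}
In the setting of Theorem~\ref{thm:main}, suppose that $t=K/k\ge3$, where $t$
need not be an integer. With at most $\binom nk$ runs of the ordered gradient
strategy, one can find a base $S$ such that
\[
\E f(S)\ge\left(1-\Bigl(1-\frac1t\Bigr)\frac{\alpha_k}e-\varepsilon\right)f(O).
\]
\end{Theorem}

\begin{proof}
For each $A\in\mathcal I$ with $|A|=k$, run the strategy on the ground set
$X\setminus A$, with the matroid $\{B:A\cup B\in\mathcal I\}$ and the function
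$f_A(B)=f(A\cup B)-f(A)$. Call the output $S_A$, and let $S$ be the best of the
sets $A\cup S_A$.

On subsets of $X\setminus A$, the functions $h$ and $\Lambda$ of $f_A$ coincide
with those of $f$. The singleton values of $f_A$ are at most $v\le f(O)$. If
$A\subseteq O$, then $O\setminus A$ is a base of the new matroid and has at least
$2k$ elements. By \eqref{eq:instance} for $f_A$ and Proposition~\ref{prop:curv}
for $f$,
\[
\E f(S)\ge f(A)+\Bigl(1-\frac1e\Bigr)\bigl(f(O)-f(A)\bigr)
+\frac{1-\alpha_k}ef(O\setminus A)-\varepsilon f(O).
\]
Average this over all $A\subseteq O$ of size $k$. By \eqref{eq:average}, the
averages of $f(A)$ and $f(O\setminus A)$ are at least $f(O)/t$ and
$(1-1/t)f(O)$. Both have nonnegative coefficients, and substitution gives the
stated bound.
\end{proof}

\noindent\emph{Remarks}
\begin{itemize}
\item For an integer $t\ge3$, the function
$\Phi_t(\alpha)=\frac1t\sum_{i=0}^{t-1}(1-\alpha/t)^i$ is convex on $[0,1]$.
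Comparing it with its chord and using $(1-1/t)^{t-1}>1/e$ gives
\[
\Phi_t(\alpha)\le1-\alpha\Bigl(1-\frac1t\Bigr)^t
<1-\Bigl(1-\frac1t\Bigr)\frac\alpha e\qquad(0<\alpha\le1).
\]
So, for small $\varepsilon$, Theorem~\ref{thm:seed} gives more on an arbitrary
matroid than \eqref{eq:old} states for a uniform one.
\item For $t=2$, the bound $\Phi_2(\alpha_k)$ does not hold in general for the
$k$-batch greedy strategy. A counterexample is given in Section~IV.
\end{itemize}

\subsection{Tightness of the Bound}

Part (a) of the next theorem is the lower bound of \cite{SVW}, read in terms of
$\alpha_k$. We include a short proof that covers randomized algorithms. Part (b)
exhibits a further obstruction that appears only for large batches.

\begin{Theorem}\label{thm:hard}
Fix $c\in(0,1]$, $\delta>0$, and a randomized algorithm that evaluates $f$ on at
most $e^{o(n)}$ sets. The following hold for uniform matroids of sufficiently
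large rank $K$.
\begin{itemize}
\item[(a)] There is an instance with $\alpha_k\le c$ for all $k$ on which the
expected ratio of the algorithm is at most $1-c/e+\delta$.
\item[(b)] Let $\kappa\in(0,1]$ be fixed and let $k=\kappa K$ be an integer.
There is an instance with $\alpha_k\le c$ on which the expected ratio is at most
\begin{equation}\label{eq:hard}
1-\frac{c}{2(2-\kappa+\kappa c)}+\delta.
\end{equation}
\end{itemize}
\end{Theorem}

\begin{proof}
Fix a small $\theta\in(0,1/4)$ and an integer $m\ge2$, and let $n=mK$. Let $Z$ be
a uniformly random subset of $X$ of size $K$. For $S\subseteq X$ write
\[
x=\frac{|S\cap Z|}K,\qquad u=\frac{|S\setminus Z|}K,\qquad s=x+u.
\]
Call $S$ \emph{typical} if $|x-s/m|\le\theta$. By Hoeffding's inequality for
sampling without replacement \cite{H}, a fixed set fails to be typical with
probability at most $2e^{-2\theta^2K}$.

In each part we construct $f$ as a function of $(x,u)$ that equals $\phi(s)$ on
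typical sets, where $\phi$ is nondecreasing, concave, and independent of $Z$. Fix
the random choices of the algorithm and run it on $S\mapsto\phi(|S|/K)$. With
probability $1-o(1)$ over $Z$, all its queries and its output are typical. In
that event it behaves identically on $f$ and obtains at most $\phi(1)$. Hence,
for some $Z$, its expected ratio is at most $\phi(1)/f(Z)+o(1)$.

For (a), take $m\ge\theta^{-1}\ln(1/\theta)$. Let $\psi(x)=e^{-x}$ for
$x\le2\theta$, and let $\psi(x)=e^{-2\theta}(1+2\theta-x)$ for $x>2\theta$. Set
\[
f(S)=(1-c)s+c\min\{1-\theta,\ 1-e^{-u}\psi(x)\}.
\]
Both partial derivatives of $1-e^{-u}\psi(x)$ lie in $[0,1]$ and are
nonincreasing in $x$ and $u$. This expression is therefore nondecreasing and
submodular as a set function, and so are its truncation and $f$. Since
$f(S)\le s$ and $h(S)\ge(1-c)s$, we have $\alpha_k\le c$ for all $k$.

If $s\ge\ln(1/\theta)$, the minimum equals $1-\theta$, because
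$\psi(x)\le e^{-x}$. If $s<\ln(1/\theta)$ and $S$ is typical, then
$x\le2\theta$. So we may take
$\phi(s)=(1-c)s+c\min\{1-\theta,1-e^{-s}\}$. Now $\phi(1)\le1-c/e$ and
$f(Z)\ge1-2\theta$, which proves (a) for small $\theta$.

For (b), take $m=2$ and $L=\kappa+(2-\kappa)/c\ge2$. Set
\[
f(S)=Ls-\frac{s^2}2+\sigma(x-u),\qquad
\sigma(r)=\frac12\operatorname{sgn}(r)\bigl(\max\{|r|-2\theta,0\}\bigr)^2.
\]
The partial derivatives in $x$ and $u$ are $L-s\pm\sigma'(x-u)$. They are
nonincreasing in both variables because $\sigma'$ is $1$-Lipschitz. They are
nonnegative because $s+|x-u|\le2$. Thus $f$ is nondecreasing and submodular.

Taking complements replaces $(s,x-u)$ by $(2-s,u-x)$, and $\sigma$ is odd. Hence
\[
f(S)-h(S)=f(S)+f(X\setminus S)-f(X)=2s-s^2.
\]
Also $f(S)\ge Ls-s^2$, since $|x-u|\le s$. At $s=\kappa$ these give
$\alpha_k\le(2-\kappa)/(L-\kappa)=c$.

Typical sets have $|x-u|\le2\theta$, so we may take $\phi(s)=Ls-s^2/2$. Then
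$\phi(1)=L-1/2$ and $f(Z)\ge L-2\theta$. For small $\theta$ and large $K$ the
expected ratio is at most $1-1/(2L)+\delta$, which is \eqref{eq:hard}.
\end{proof}

\noindent\emph{Remarks}
\begin{itemize}
\item By Theorems~\ref{thm:main} and~\ref{thm:hard}(a), for every fixed integer
$t=K/k\ge2$ the best polynomial-time ratio on instances with $\alpha_k\le c$ is
$1-c/e$, up to an arbitrarily small error. The same holds for every fixed $k$,
since ranks below $2k$ can be handled by enumeration.
\item If $\kappa(1-c)>2-e/2$, then \eqref{eq:hard} is less than $1-c/e$ for
small $\delta$. Taking $c$ small shows that the constant $1/2$ in the condition
$k\le K/2$ cannot be replaced by any number greater than $2-e/2$.
\end{itemize}

\section{Application: Task Assignment}

We illustrate the bounds with a workload version of the task-assignment problem
considered in \cite{LZCP}. The elements of $X$ are agents. Subtask $i$ requires
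$W_i$ units of work, and agent $j$, if employed, supplies $r_{ij}\ge0$ of them.
The work completed by a team $S$ is
\[
f(S)=\sum_i\min\Bigl\{W_i,\ \sum_{j\in S}r_{ij}\Bigr\},
\]
which is nondecreasing and submodular.

Suppose that each agent supplies one unit in total. Let $\mathcal C$ be a
collection of subtasks that receives at least $1-c$ units from every agent, and
let
\[
\Delta=\sum_{i\in\mathcal C}\max\Bigl\{\sum_{j\in X}r_{ij}-W_i,\ 0\Bigr\}
\]
be its total surplus. A set $J$ of $k$ agents has $f(J)\le k$ and
$h(J)\ge(1-c)k-\Delta$. Therefore
\[
\alpha_k\le c+\frac\Delta k.
\]
Suppose also that the whole pool can finish every subtask after losing any one
agent. Then $h(\{j\})=0$ for every $j$, and both bounds of Theorem~\ref{thm:svw}
reduce to $1-1/e-\varepsilon$, or about $0.632$. For example, take $c=0.45$,
$\Delta=1$, and any matroid of rank $40$, so that $\alpha_{20}\le1/2$. From this
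estimate the harmonic bound gives $2/3$, using a search over batches of $20$
agents. Theorem~\ref{thm:main} gives $1-1/(2e)-\varepsilon$, or about $0.816$,
with $O(n^3/\varepsilon^2)$ evaluations.

Our second example has twelve subtasks with $W_i=1$ and five agents with
$r_{ij}\in\{0,1\}$. Agents $1,2,3,4$ serve four disjoint triples of subtasks.
Agent $5$ serves one subtask from each of the triples of agents $2,3,4$. Consider
the uniform matroid of rank $K=4$, and let $k=2$. For distinct
$j,j'\in\{2,3,4\}$, the values on pairs are
\[
\begin{array}{c|cccc}
J&\{1,5\}&\{1,j\}&\{j,j'\}&\{5,j\}\\ \hline
f(J)&6&6&6&5\\
h(J)&3&5&4&3
\end{array}
\]
so $\alpha_2=1/2$. The $2$-batch greedy strategy may begin with $\{1,5\}$, and it
then ends with value $10$. The optimum $\{1,2,3,4\}$ has value $12$. The ratio is
\[
\frac56<\frac78=\Phi_2(1/2).
\]
Giving agent $5$ a sufficiently small private subtask forces this first batch and
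preserves the strict inequality. Thus \cite[Theorem 4]{LZCP} and
\cite[Theorem 3.2]{LZCP2} do not hold as stated. Their proofs use
$f(O\cup S')\ge f(O)+(1-\alpha_k)f(S')$ for the partial greedy solutions $S'$,
and this can fail when $S'$ meets $O$.

\section{Conclusion}

We have shown that the ratio $1-\alpha_k/e-\varepsilon$ can be achieved in
randomized polynomial time on every matroid of rank $K$, for all $k\le K/2$ at
once, and that this ratio is optimal. It improves the harmonic bound of Liu et
al., and it replaces $\alpha_1$ in the bound of Sviridenko et al.\ by
$\alpha_{\lfloor K/2\rfloor}$. With a search over one batch, the bound also
exceeds the exponential bound for every $t=K/k\ge3$. The largest fraction $k/K$
for which $1-\alpha_k/e$ is achievable in polynomial time lies between $1/2$ and
$2-e/2$. We have not determined its exact value.

\end{document}
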